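# A Representation Theorem for Effective LTL Contraction: Complete Constructions for Büchi-Mealy Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to construct the epistemic preferences behind belief contraction in *linear temporal logic* (LTL), when theories are given by Büchi automata and preferences by Büchi-Mealy automata. Two conditions, *mirroring* and *maximal cut*, make the induced contraction fully rational. Maximal cut is undecidable, and this has been taken to exclude a constructive representation result. We prove such a result. Two kinds of refinement step, applied in any order and with arbitrary automata as parameters, generate *exactly* the Büchi-Mealy relations that satisfy both conditions. Consequently, a contraction induced by a Büchi-Mealy automaton satisfies all eight AGM postulates if and only if it can be obtained from these steps. The first kind of step alone generates exactly the well-founded Büchi-Mealy rankings. The proof rests on a normal form for all Büchi-Mealy rankings: each of them evaluates a fixed schedule of regular tests on every trace separately, and compares the outcomes lexicographically.

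## 1 Introduction

An agent that gives up a belief must decide which other beliefs go with it. The AGM paradigm [1] calls this process *contraction* and describes it in two ways. Rationality postulates say which contractions are acceptable, while constructions, usually based on a preference relation, say how to obtain them. A *representation theorem* states that the two descriptions agree. It guarantees that everything built with the constructions is rational, and that no rational behaviour is lost by using them.

Ribeiro, Nayak and Wassermann [18] extended this theory to logics without compactness, using preferences that satisfy *mirroring* and *maximal cut*. Such preferences need not have a finite description. Klumpp and Ribeiro [13] obtained effective contraction for LTL by representing theories as Büchi automata and preferences as *Büchi-Mealy automata* (BMA), which compare two traces by reading them in parallel.

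This leaves the question of how to design a BMA with the two properties. Gaißer, Klumpp and Ribeiro [8] gave four sound constructions. They also proved that maximal cut is not semi-decidable, so that no effective system of constructions generates precisely the BMA relations with this property. They expected undecidability to persist in the presence of mirroring, and concluded that effective LTL contraction admits no representation result.

We show that the two conditions *together* do admit a complete system of constructions. It has two steps, each of which breaks ties in the preference built so far. The first prefers traces in which an event happens *sooner*, and then reviews the time up to that event. The second prefers traces in which an event happens *later*, but only after a delay made of periodic stretches that can be lengthened to give a better trace. The parameters of both steps are automata that inspect a single trace, and every choice of parameters is legal.

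Comparing models by a prioritised list of tests is familiar from belief base revision [16]. Our results say that BMA rankings are always of this kind, with the list generated by nested loops over time. For finite words, the closest result is due to Colcombet, Lhote and Ohlmann [5]. They show that linear orders defined by MSO set interpretations can be generated by branching machines that visit each position boundedly often, and they mention infinite words as a direction for future work. Earlier work treats orders that are lexicographic by definition [2, 7]. Our finite-horizon lemma uses the same bounded-visit idea as [5], with a different and self-contained proof. For infinite words, Kaiser, Rubin and Bárány [10] and Kuske [14] find lexicographically ordered *subsets* in uncountable ω-automatic linear orders, whereas we need to describe the whole order. Borel linear preorders have lexicographic representations [9], but these are not given by automata.

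*Contributions and roadmap.* Section 2 collects facts about LTL and automata, and Section 3 recalls contraction. The next two sections contain our results.

- Section 4 introduces the constructions and proves them sound (Proposition 9).
- Section 5 proves them complete. We give a lexicographic normal form for all BMA rankings (Theorem 14). We then characterise those that satisfy maximal cut and those that are well-founded (Theorem 20). This yields the representation theorem for fully rational BMA-induced contraction (Theorem 21). We also show that the nesting depth of the loops cannot be bounded (Proposition 22).

Section 6 discusses the results. Where the main text gives a proof sketch, the full proof is in the appendix.

## 2 LTL and Regular Relations

Fix a finite, nonempty set $AP$ of propositions and let $\Sigma=\mathcal P(AP)$. A *trace* is an element $x\in\Sigma^\omega$. We write $x[i,j)$ for its factor at positions $i,\dots,j-1$, and $x[i,\infty)$ for its suffix. A *finite variant* of $x$ is a trace that differs from $x$ at finitely many positions. Traces of the form $uv^\omega$ are *ultimately periodic* (UP). A nonempty word is *primitive* if it is not a power of a shorter word. The set of traces satisfying an LTL formula $\varphi$ is $\lVert\varphi\rVert$, and such sets are called *LTL sets*.

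A relation between infinite words, finite words and time points is *regular* if a Büchi automaton recognises it, reading all arguments in parallel. Finite words are padded with blanks, and time points are given as marks. A function is regular if its graph is. Regularity is effectively equivalent to definability in monadic second-order logic (MSO) over $(\mathbb N,<)$ [4]. We therefore freely use Boolean operations, comparison of positions, and quantification over all three kinds of argument.

**Proposition 1.**

1. *Every nonempty regular relation on traces contains a tuple of UP traces* [4].
2. *Every regular binary relation on infinite words contains the graph of a regular function with the same domain* [19, 17].
3. *Every countable regular set of traces is a finite union of sets $Uv^\omega$, with $U\subseteq\Sigma^*$ regular and $v\in\Sigma^+$* [10, Corollary 2.6].

The LTL sets are exactly the star-free sets, and exactly the aperiodic ones [6]. We use two standard consequences. The second relies on $r^*$ being star-free when $r$ is primitive.

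**Proposition 2.**

1. *For every LTL set $L$ there is a number $n_L\ge2$ such that, for all finite words $u,r$, all traces $w$ and all $n\ge n_L$, we have $ur^nw\in L$ iff $ur^{n+1}w\in L$.*
2. *If $u$ is a finite word, $r$ is primitive and $w$ is UP, then $\{w\}$ and $ur^*w$ are LTL sets.*

## 3 Belief Contraction and Rankings

Let $Th(X)$ be the set of LTL formulae that hold on all traces in $X$. A *Büchi theory* is a set $\mathcal K=Th(W)$ with $W$ regular. Writing $Cn$ for LTL consequence as in [13], a contraction $\dot-$ on $\mathcal K$ is *fully rational* if it satisfies:

- **(K1)** $\mathcal K\dot-\varphi=Cn(\mathcal K\dot-\varphi)$.
- **(K2)** $\mathcal K\dot-\varphi\subseteq\mathcal K$.
- **(K3)** If $\varphi\notin\mathcal K$, then $\mathcal K\dot-\varphi=\mathcal K$.
- **(K4)** If $\varphi$ is not a tautology, then $\varphi\notin\mathcal K\dot-\varphi$.
- **(K5)** $\mathcal K\subseteq Cn((\mathcal K\dot-\varphi)\cup\{\varphi\})$.
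- **(K6)** If $\varphi\equiv\psi$, then $\mathcal K\dot-\varphi=\mathcal K\dot-\psi$.
- **(K7)** $(\mathcal K\dot-\varphi)\cap(\mathcal K\dot-\psi)\subseteq\mathcal K\dot-(\varphi\wedge\psi)$.
- **(K8)** If $\varphi\notin\mathcal K\dot-(\varphi\wedge\psi)$, then $\mathcal K\dot-(\varphi\wedge\psi)\subseteq\mathcal K\dot-\varphi$.

A BMA is a Büchi automaton over $\Sigma\times\Sigma$, so a *BMA relation* is a regular binary relation $\prec$ on traces. We read $x\prec y$ as "$y$ is more plausible than $x$". The set $\max_\prec X$ consists of those $x\in X$ with no $y\in X$ such that $x\prec y$. The relation *induces* the contraction

$$
\mathcal K\dot-_\prec\varphi=\begin{cases}\mathcal K\cap Th(\max_\prec\lVert\neg\varphi\rVert)&\text{if }\varphi\in\mathcal K\text{ and }\varphi\text{ is not a tautology,}\\ \mathcal K&\text{otherwise.}\end{cases}
$$

Three properties of $\prec$ are relevant.

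- **(Maximal Cut)** Every nonempty LTL set has a maximal element.
- **(Mirroring)** If $x\not\prec y$, $y\not\prec x$ and $x\prec z$, then $y\prec z$.
- **(Well-Founded)** There is no infinite chain $x_0\prec x_1\prec\cdots$.

A relation is a *ranking* if there is a function $f$ into a totally ordered set such that $x\prec y$ iff $f(x)<f(y)$. Equivalently, it is asymmetric and its complement is transitive. For a ranking, we write $x\approx y$ if $f(x)=f(y)$, and $x\preceq y$ if $f(x)\le f(y)$. The classes of $\approx$ are the *ranks*. Every ranking satisfies (Mirroring).

**Theorem 3** ([13, 8]). *A BMA relation that satisfies (Mirroring) and (Maximal Cut) is a ranking, and it induces a fully rational, computable contraction on every Büchi theory.*

The *hierarchical composition* ${\prec_1}\triangleright{\prec_2}$ of two rankings compares by $\prec_1$ and breaks ties by $\prec_2$. BMA rankings are closed under this operation, and so are well-founded rankings [8].

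## 4 Constructions and Their Soundness

The constructions take two kinds of parameter. Both refer to one trace at a time.

**Definition 4 (Clocks and Reviews).** A *clock* $h$ is given by a regular relation $\psi(x,n)$. Its value $h(x)$ is the least $n$ such that $\psi(x,n)$ holds, or $\infty$ if there is none.

A *review* $R$ of *depth* $m\ge0$ is a finite list of regular relations $\theta_j(x,n,t_1,\dots,t_m)$, called *tests*. For a trace $x$ and a *horizon* $n\in\mathbb N$, the bit string $R(x,n)$ is produced by $m$ nested loops of alternating direction:

> for $t_1=0,\dots,n$: for $t_2=n,\dots,0$: for $t_3=0,\dots,n$: … output the truth values of the tests, in order.

Every regular function from traces to $\mathbb N\cup\{\infty\}$ is a clock. Reviews are modelled on the for-programs of polyregular functions [3]. We compare bit strings lexicographically, with $0<1$.

**(1) Sooner, then review.** The ranking $\mathsf{Sooner}(h,R)$ prefers $y$ to $x$ if

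$$h(y)<h(x),\qquad\text{or}\qquad h(x)=h(y)=n<\infty\ \text{ and }\ R(x,n)<R(y,n).$$

With the empty review, this includes the earliest-time rankings of [8]. With the constant clock $0$, it includes their finite lists of ranks.

**Example 5.** Let $h(x)$ be the first day from which it never snows again. Let $R$ have depth 2 and the single test "it does not snow on day $t_2$". Then $\mathsf{Sooner}(h,R)$ prefers an early last snow day, then an early second-to-last snow day, and so on. The traces $u\emptyset^\omega$ with $|u|=n$ fall into $2^n$ ranks.

This ranking cannot be obtained from the constructions of [8]. Each of their three basic constructions divides these traces into $O(n)$ ranks, so any hierarchical composition gives only polynomially many.

**(2) Later, if shielded.** Preferring an event to happen late usually violates (Maximal Cut), since the event can always be postponed. However, LTL cannot count repetitions in a long periodic stretch (Proposition 2; see also [20]). If a few more repetitions give a much better trace, then an LTL set that allows a very long delay also contains that better trace.

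**Definition 6 (Shielded Traces).** Let $\prec$ be a ranking, let $s,t$ be clocks, and let $k\ge1$. A trace $x$ is *shielded* if $s(x)\le t(x)<\infty$ and there is a factorisation

$$x[s(x),t(x))=r_1^{n_1}\cdots r_\ell^{n_\ell}\qquad(0\le\ell\le k,\ \ 1\le|r_i|\le k)$$

with the following property. Whenever $n_i\ge2$, there is $j\le k$ such that replacing this occurrence of $r_i^{n_i}$ in $x$ by $r_i^{n_i+j}$ gives a trace $x'$ with $x\prec x'$.

Put $d(x)=(-s(x),t(x))$ if $x$ is shielded, and $d(x)=-\infty$ otherwise. Pairs are ordered lexicographically and lie above $-\infty$. The ranking $\mathsf{Later}_k(\prec,s,t)$ compares by $\prec$ and breaks ties in favour of the larger value of $d$. Shielding is part of the construction, so the designer has nothing to verify.

**Example 7.** Let $\sigma_i=\{p\}^{2i}\,\emptyset\,\{p\}^\omega$. Let $\prec$ have two ranks, with the $\sigma_i$ forming the lower one. Put $s=0$, $t(\sigma_i)=2i$, and $t=\infty$ elsewhere. Inserting one more letter $\{p\}$ at the start moves $\sigma_i$ to the upper rank, so every $\sigma_i$ is shielded for $k=1$. In $\mathsf{Later}_1(\prec,s,t)$, the $\sigma_i$ form an ascending chain below all other traces. This is the ranking that separates (Maximal Cut) from (Well-Founded) in [8].

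**Definition 8 (Programs).** A *program* starts with the ranking in which all traces are tied, and applies finitely many steps of the forms

$${\prec}\ \longmapsto\ {\prec}\triangleright\mathsf{Sooner}(h,R)\qquad\text{and}\qquad{\prec}\ \longmapsto\ \mathsf{Later}_k(\prec,s,t),$$

with arbitrary parameters. The resulting rankings are called *constructible*.

**(3) Reviewing forever.** To describe rankings that need not satisfy (Maximal Cut), we use one more construction, which is not allowed in programs. The ranking $\mathsf{Forever}(R)$ compares the infinite bit strings $R(x,0)\,R(x,1)\,R(x,2)\cdots$ lexicographically.

**Proposition 9.** *$\mathsf{Forever}(R)$ is a BMA ranking, and $\mathsf{Sooner}(h,R)$ is a well-founded BMA ranking. Every constructible ranking is a BMA ranking that satisfies (Maximal Cut), and a BMA for it can be computed from the program.*

*Proof.* Clock values, and the first test on which two traces differ, are MSO-definable. Shielding with respect to a BMA ranking is MSO-definable too, because it involves boundedly many factors and insertions of bounded length. Thus all constructions effectively give BMA rankings. In $\mathsf{Sooner}(h,R)$, the clock cannot increase along an ascending chain, and each clock value has finitely many ranks. So this ranking is well-founded.

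Now let $\prec$ satisfy (Maximal Cut), let $L$ be a nonempty LTL set, and put $M=\max_\prec L\neq\emptyset$. Every well-founded ranking has a maximal element on $M$, which settles steps of the first form.

For the second form, let $x\in M$ be shielded. If some $n_i\ge n_L$, then the better trace $x'$ of Definition 6 lies in $L$ by Proposition 2, contradicting $x\in M$. Hence $t(x)-s(x)\le k^2n_L$. Among the shielded members of $M$ with least $s$, there is therefore one with greatest $t$. If $M$ has no shielded member, then $d$ is constant on $M$. In both cases $d$ attains a maximum on $M$. ∎

## 5 On the Completeness of the Constructions

A BMA compares two traces directly, and we have to replace this comparison by tests on each trace separately. We do so first for a finite horizon and then for arbitrary rankings. Finally, we use (Maximal Cut) to replace endless reviews by clocks.

### 5.1 From Sets of Words to Reviews

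A *regular family* assigns a set $F(x)\subseteq\Sigma^*$ to each trace, such that the relation $u\in F(x)$ is regular. The *residual* of a word $u$ is $\{v\mid uv\in F(x)\}$. For fixed $x$ and $|u|$, it is determined by the set of states that an automaton for $F$ reaches on $(x[0,|u|),u)$. So there is a constant $\lambda\ge2$, independent of $x$, such that the words of any one length have at most $\lambda$ residuals.

**Lemma 10.** *For every regular family $F$ there is a review $R$ such that, for all $x$, $y$ and $n$:*

1. *if $F(x)\cap\Sigma^n=F(y)\cap\Sigma^n$, then $R(x,n)=R(y,n)$;*
2. *if $F(x)\cap\Sigma^n\subsetneq F(y)\cap\Sigma^n$, then $R(x,n)<R(y,n)$.*

*Proof Sketch.* Search the tree of words of length at most $n$ depth-first. At each node, report how its residual, restricted to the horizon, compares with the earlier ones at that depth. Descend only if it is new. The search visits each depth boundedly often, and this lets us schedule its steps within a fixed nest of alternating loops. ∎

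**Lemma 11.** *For every regular family $F$ there is a regular function $\kappa$ from traces to infinite words such that $\kappa(x)=\kappa(y)$ iff $F(x)=F(y)$.*

*Proof.* For each $n$, number the residuals of words of length $n$ in the order of the lexicographically least words that have them. The $n$-th letter of $\kappa(x)$ records, for each of these at most $\lambda$ residuals, whether it contains the empty word, and the number of its successor under each letter of $\Sigma$. This is MSO-definable. The word $\kappa(x)$ depends only on $F(x)$, and it describes a layered deterministic automaton for $F(x)$. ∎

### 5.2 Arbitrary Rankings

Fix a BMA ranking $\prec$. We locate a trace in the ranking by comparing it with all finite variants of a reference trace. This narrows it down to an interval, in which we choose a new reference trace. The next lemma bounds the number of rounds.

**Lemma 12.** *There is a number $N$ with the following property. For all traces $x_1,\dots,x_N$ of pairwise distinct ranks, there are an index $i$, indices $j,l>i$ and a finite variant $z$ of $x_i$ such that $x_j\prec z\prec x_l$.*

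*Proof Sketch.* By Ramsey's theorem, we select four of the traces and cut time into blocks on which they behave uniformly. When the traces are shuffled blockwise, the blocks act like voters in Arrow's theorem. The first block turns out to be a dictator, and changing it gives $z$. ∎

A *selector* for an equivalence relation on traces is a regular function that is constant on each class and takes its value in that class. Let $\sim_0$ relate all traces. Given $\sim_{i-1}$, choose a selector $\beta_i$ for it and put

$$F_i(x)=\{u\mid u\cdot\beta_i(x)[|u|,\infty)\prec x\},\qquad G_i(x)=\{u\mid u\cdot\beta_i(x)[|u|,\infty)\preceq x\}.$$

These are regular families. Let $x\sim_iy$ hold if $F_j(x)=F_j(y)$ and $G_j(x)=G_j(y)$ for all $j\le i$.

The required selectors exist. Applying Lemma 11 to each family gives a regular function $\kappa$ with $\kappa(x)=\kappa(y)$ iff $x\sim_iy$. By Proposition 1(2), a regular function picks a preimage for each value of $\kappa$. Its composition with $\kappa$ is a selector for $\sim_i$.

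**Lemma 13.** *The relation $\sim_N$ coincides with $\approx$.*

*Proof.* On a class of $\sim_{i-1}$, the trace $\beta_i(x)$ is fixed, so $F_i$ and $G_i$ are monotone: $x\preceq y$ implies $F_i(x)\subseteq F_i(y)$ and $G_i(x)\subseteq G_i(y)$. By induction, each class of $\sim_i$ is *convex*, that is, with $x$ and $y$ it contains every $z$ such that $x\preceq z\preceq y$. In particular, it is a union of ranks.

Suppose the $\sim_i$-class of $x$ contains a finite variant $z$ of $\beta_i(x)$. Every member of the class compares with $z$ just as $z$ does, so the class is a single rank.

Now let $C_i$ be the $\sim_i$-class of $x$, and suppose that $C_N$ contains two ranks. Then for $1\le i\le N$, the class $C_i$ contains no finite variant of $\beta_i(x)$. It does contain $\beta_j(x)$ for every $j>i$. Hence $\beta_1(x),\dots,\beta_N(x)$ have distinct ranks. Lemma 12 and convexity put a finite variant of some $\beta_i(x)$ into $C_i$, a contradiction. ∎

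We write $\mathrm{rep}=\beta_{N+1}$ for the resulting selector for $\approx$.

**Theorem 14.** *A relation is a BMA ranking if and only if it has the form $\mathsf{Forever}(R_1)\triangleright\cdots\triangleright\mathsf{Forever}(R_p)$.*

*Proof.* Such compositions are BMA rankings by Proposition 9. Conversely, take the reviews that Lemma 10 gives for $F_1,G_1,\dots,F_N,G_N$, in this order. If $x\approx y$, all outputs agree. If $x\prec y$, let $i\le N$ be least with $x\not\sim_iy$. The outputs for earlier indices agree. Moreover, $F_i(x)\subseteq F_i(y)$ and $G_i(x)\subseteq G_i(y)$, and one of these inclusions is strict. By Lemma 10, the outputs differ, and the first difference favours $y$. ∎

### 5.3 On Maximal Cut and Scattered Rankings

From now on, suppose that $\prec$ also satisfies (Maximal Cut). Ascending chains may still exist, but there is little freedom in how they are generated.

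**Lemma 15.** *Let $u$ be a finite word, let $w$ be UP, and let $V\subseteq\Sigma^+$ be nonempty and closed under concatenation. Suppose that, for each $v\in V$, the set $uv^*w$ has no maximal element. Then $V\subseteq r^+$ for a single primitive word $r$.*

*Proof.* By Proposition 2(2) and (Maximal Cut), no word in $V$ is primitive. So for $v,v'\in V$ we have $v^2v'^2=z^j$ with $j\ge2$. By the theorem of Lyndon and Schützenberger [15], such an equation forces $v$ and $v'$ to be powers of a common word. Hence all words in $V$ have the same primitive root. ∎

Let $T_\gamma$ be the set of finite variants of a trace $\gamma$. A *down-set* of $T_\gamma$ is a subset that is downward closed under $\preceq$ within $T_\gamma$.

**Lemma 16.** *If $\gamma$ is UP, then $T_\gamma$ has only countably many down-sets.*

*Proof Sketch.* A nonempty down-set without a maximal element is generated by an ascending sequence that converges letterwise. Lemma 15 forces the limit to be UP. Counting states shows that each limit belongs to only finitely many down-sets. ∎

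A ranking is *scattered* if its order of ranks contains no copy of the rationals.

**Proposition 17.** *The ranking $\prec$ has countably many ranks and is scattered. Moreover, there are purely periodic traces $\gamma_1,\dots,\gamma_p$ such that each $\mathrm{rep}(x)$ is a finite variant of one of them.*

*Proof.* Suppose that $\sim_{i-1}$ has countably many classes. The image of $\beta_i$ is then a countable regular set, so it consists of UP traces by Proposition 1(3). Within a class of $\sim_{i-1}$, the $\sim_i$-class of $x$ is determined by two down-sets of $T_{\beta_i(x)}$. By Lemma 16, $\sim_i$ has countably many classes. By induction and Lemma 13, there are countably many ranks.

Applying Proposition 1(3) to the image of $\mathrm{rep}$ gives the $\gamma_j$. Every rank meets some $T_{\gamma_j}$, so a downward closed set of traces is determined by its intersections with these finitely many sets. There are thus countably many downward closed sets. A copy of the rationals would give uncountably many. ∎

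### 5.4 The Representation Theorem

The *condensation* $\prec'$ of $\prec$ is the ranking in which $x\prec'y$ holds iff $x\prec y$ and infinitely many ranks lie between $x$ and $y$. We call the ranks of $\prec'$ *layers*.

Countable ω-automatic structures are automatic [10, Corollary 2.8], and automatic linear orders have finite condensation rank [11]. In our terminology, these two results give the following.

**Proposition 18** ([10, 11]). *If a BMA ranking is scattered and has countably many ranks, then finitely many condensations turn it into the ranking with a single rank.*

We argue by induction on this number, so our task is to recover $\prec$ from $\prec'$. Let $\mathrm{len}(x)$ be the least $n$ such that $\mathrm{rep}(x)$ agrees with some $\gamma_j$ from position $n$ on. This function is regular and constant on ranks, and it takes each value on only finitely many ranks. Hence $x\prec'y$ iff $x\prec y$ and $\mathrm{len}$ is unbounded between them. Thus $\prec'$ is a BMA ranking. It satisfies (Maximal Cut), since $\prec$-maximal elements are $\prec'$-maximal. By Section 5.2, there is a selector $\mathrm{rep}'$ for the layers.

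We give each layer a *centre*. If the layer of $x$ has a top rank, let $c(x)$ be the value of $\mathrm{rep}$ on that rank. Otherwise, let $c(x)=\mathrm{rep}(\mathrm{rep}'(x))$. Call $x$ *upper* if $c(x)\prec x$, and *lower* otherwise. Define three clocks:

$$
\begin{aligned}
s(x)&=\mathrm{len}(c(x)),\\
h(x)&=\max\{\mathrm{len}(z)\mid x\preceq z\preceq c(x)\ \text{ or }\ c(x)\preceq z\preceq x\},\\
t(x)&=h(x)\text{ if $x$ is upper, and }\infty\text{ otherwise.}
\end{aligned}
$$

All three are constant on ranks, and $s(x)\le h(x)<\infty$. Within a layer, $s$ is constant. As the rank grows, $h$ weakly decreases on the lower traces and weakly increases on the upper ones.

The upper traces are the ones that call for a preference for later events. The key fact is that (Maximal Cut) forces all of them to be shielded.

**Lemma 19.** *There is a number $k$ such that every upper trace is shielded with respect to $\prec'$, $s$, $t$ and $k$.*

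*Proof Sketch.* Consider an automaton that checks the centre and the value of $h$ on an upper trace. Pumping any of its cycles between $s(x)$ and $t(x)$ moves upward without bound inside the layer. By Lemma 15, all cycles at a state are labelled by powers of one word $r$. By (Maximal Cut), inserting some power of $r$ must lead to a higher layer. A second pumping argument bounds that power. ∎

**Theorem 20.**

1. *A relation is a BMA relation satisfying (Mirroring) and (Maximal Cut) if and only if it is constructible.*
2. *A relation is a well-founded BMA ranking if and only if it has the form $\mathsf{Sooner}(h_1,R_1)\triangleright\cdots\triangleright\mathsf{Sooner}(h_q,R_q)$.*

*Proof.* Proposition 9 gives both directions from right to left.

For (1), let $\prec$ satisfy the two conditions. It is a ranking by Theorem 3. By Propositions 17 and 18, we may use induction on the number of condensations. The ranking with one rank is constructible, so assume that $\prec'$ is constructible. For $j\le p$, let $R_j$ be the review that Lemma 10 gives for the regular family

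$$H_j(x)=\{u\mid u\cdot\gamma_j[|u|,\infty)\preceq x\}.$$

With $k$ from Lemma 19, we claim that

$${\prec}\ =\ \mathsf{Later}_k(\prec',s,t)\ \triangleright\ \mathsf{Sooner}(h,R_1)\ \triangleright\ \cdots\ \triangleright\ \mathsf{Sooner}(h,R_p).\tag{$*$}$$

The shielded traces are exactly the upper ones. If $x\approx y$, then $x$ and $y$ agree on their layer, on the clocks and on the sets $H_j$, so the right-hand side ties them. It remains to show that it prefers $y$ whenever $x\prec y$.

If $x$ and $y$ lie in different layers, then $x\prec'y$. Otherwise $s(x)=s(y)$, and there are four cases.

- If $x$ is lower and $y$ is upper, then $\mathsf{Later}$ prefers $y$.
- If both are upper and $h(x)\ne h(y)$, then $t(x)<t(y)$, and $\mathsf{Later}$ prefers $y$.
- If both are lower and $h(x)\ne h(y)$, then $\mathsf{Later}$ ties them. As $h(y)<h(x)$, the first $\mathsf{Sooner}$ prefers $y$.
- Otherwise, $\mathsf{Later}$ ties them and $h(x)=h(y)=n$ for some $n$. We have $H_j(x)\subseteq H_j(y)$ for all $j$. Since $\mathrm{len}(y)\le n$, the trace $\mathrm{rep}(y)$ agrees with some $\gamma_j$ from position $n$ on. Its prefix of length $n$ lies in $H_j(y)\setminus H_j(x)$. By Lemma 10, some review distinguishes the two traces, and the first that does prefers $y$.

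This proves $(*)$, and hence (1).

For (2), a well-founded ranking satisfies (Maximal Cut), and its condensation is again well-founded. Every layer has a top rank, so there are no upper traces and $\mathsf{Later}_k(\prec',s,t)={\prec'}$. The same induction therefore uses only $\mathsf{Sooner}$. In the base case, take a constant clock and the empty review. ∎

We can now relate the constructions to the postulates. No order-theoretic property of the given BMA is assumed.

**Theorem 21.** *Let $\dot-$ be a contraction on a Büchi theory $\mathcal K$. The following are equivalent:*

1. *$\dot-$ is fully rational and is induced by some BMA relation;*
2. *$\dot-$ is induced by a constructible ranking.*

*Proof.* Proposition 9 and Theorem 3 show that (2) implies (1). Conversely, let the BMA relation $\prec$ induce a fully rational contraction on $\mathcal K=Th(W)$, with $W$ regular, and put $Z=\Sigma^\omega\setminus W$. For a nonempty LTL set $X\subseteq Z$, choose $\varphi_X$ with $\lVert\neg\varphi_X\rVert=X$. Up to equivalence, these are exactly the non-tautological members of $\mathcal K$, and

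$$\mathcal K\dot-\varphi_X=Th(W\cup\max X).$$

By (K4), $\max X\ne\emptyset$. Applied to sets with one or two elements, this shows that $\prec$ is asymmetric on the UP traces in $Z$.

Let $X\subseteq Y$ be finite sets of UP traces in $Z$ such that $X$ meets $\max Y$. Applying (K8) to $\varphi_X$ and $\varphi_Y$ gives $Th(W\cup\max Y)\subseteq Th(W\cup\max X)$. As single UP traces are LTL-definable, it follows that $\max X\subseteq\max Y$.

Suppose now that UP traces $x,y,z\in Z$ satisfy $x\prec z$, $x\not\prec y$ and $y\not\prec z$. In $Y=\{x,y,z\}$, one of $y,z$ is maximal. Taking $X=\{y,z\}$ shows that $y$ is. Taking $X=\{x,y\}$ then shows that $x$ is, contradicting $x\prec z$.

Thus $\prec$ is a ranking on the UP traces in $Z$. By Proposition 1(1), it is a ranking on all of $Z$. The BMA ranking $({\prec}\cap Z^2)\cup(Z\times W)$ induces the same contraction. It satisfies (Maximal Cut), since a nonempty LTL set either meets $W$ or lies in $Z$. By Theorem 20, it is constructible. ∎

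The translation is effective in both directions. Given a BMA that satisfies (Mirroring) and (Maximal Cut), one finds a program for it by enumerating programs and testing equivalence of automata. There is no conflict with [8], whose undecidability proof uses relations that need not be rankings. The enumeration does show that the conjunction of the two conditions is semi-decidable. As its failure is semi-decidable by [8], the undecidability expected there does not occur.

### 5.5 Necessity of Nested Loops

Examples 5 and 7 show why the system goes beyond the constructions of [8]. One might still hope that a forward and a backward pass suffice for every review, given enough steps. This is not so.

**Proposition 22.** *For every $m$, there is a ranking $\mathsf{Sooner}(h,R)$, with $R$ of depth $m+2$, that is not the result of any program whose reviews have depth at most $m$.*

*Proof Sketch.* Traces encode trees with bits at the leaves, and the order of significance of the leaves changes direction at each level. A regular function on positions cannot reverse a long sequence. Hence each loop can account for only one level. ∎

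## 6 Conclusion

We have given a constructive representation theorem for LTL contraction in the Büchi-Mealy setting. Every program defines a fully rational contraction on every Büchi theory, and every fully rational contraction that a BMA induces on such a theory comes from a program. Preferences can thus be designed without verifying any condition and without losing expressive power relative to BMA. The theorem also explains the gap between (Maximal Cut) and (Well-Founded) for BMA rankings: shielded periodic delays account for all of it.

The results concern contractions induced by BMA, and not all computable contractions. Our clocks and tests are arbitrary regular conditions, and we do not know whether first-order conditions suffice for first-order definable rankings. We have also made no attempt to keep programs small. Their succinctness relative to BMA is a natural next question.

## References

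[1] C. Alchourrón, P. Gärdenfors, D. Makinson. On the logic of theory change: partial meet contraction and revision functions. *J. Symbolic Logic* 50, 1985.

[2] V. Bárány. A hierarchy of automatic ω-words having a decidable MSO theory. *RAIRO Theor. Inform. Appl.* 42, 2008.

[3] M. Bojańczyk. Polyregular functions. arXiv:1810.08760, 2018.

[4] J. R. Büchi. On a decision method in restricted second order arithmetic. In *Logic, Methodology and Philosophy of Science*, 1962.

[5] T. Colcombet, N. Lhote, P. Ohlmann. Expregular functions. arXiv:2602.21019, 2026.

[6] V. Diekert, P. Gastin. First-order definable languages. In *Logic and Automata: History and Perspectives*, 2008.

[7] E. Filiot, N. Lhote, P.-A. Reynier. Lexicographic transductions of finite words. arXiv:2503.01746, 2025.

[8] H. Gaißer, D. Klumpp, J. S. Ribeiro. Constructive preference relations: navigating undecidability in rational LTL contraction. NMR 2026. arXiv:2606.16957.

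[9] L. Harrington, D. Marker, S. Shelah. Borel orderings. *Trans. Amer. Math. Soc.* 310, 1988.

[10] Ł. Kaiser, S. Rubin, V. Bárány. Cardinality and counting quantifiers on omega-automatic structures. STACS 2008. arXiv:0802.2866.

[11] B. Khoussainov, S. Rubin, F. Stephan. Automatic linear orders and trees. *ACM Trans. Comput. Logic* 6, 2005.

[12] A. Kirman, D. Sondermann. Arrow's theorem, many agents, and invisible dictators. *J. Economic Theory* 5, 1972.

[13] D. Klumpp, J. S. Ribeiro. Effective AGM belief contraction: a journey beyond the finitary realm. KR 2025. arXiv:2409.09171.

[14] D. Kuske. Is Ramsey's theorem ω-automatic? STACS 2010. arXiv:0912.2625.

[15] R. Lyndon, M.-P. Schützenberger. The equation $a^M=b^Nc^P$ in a free group. *Michigan Math. J.* 9, 1962.

[16] B. Nebel. How hard is it to revise a belief base? In *Handbook of Defeasible Reasoning and Uncertainty Management Systems*, vol. 3, 1998.

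[17] A. Rabinovich. On decidability of monadic logic of order over the naturals extended by monadic predicates. *Information and Computation* 205, 2007.

[18] J. S. Ribeiro, A. Nayak, R. Wassermann. Towards belief contraction without compactness. KR 2018.

[19] D. Siefkes. The recursive sets in certain monadic second order fragments of arithmetic. *Arch. Math. Logik Grundlagenforsch.* 17, 1975.

[20] P. Wolper. Temporal logic can be more expressive. *Information and Control* 56, 1983.

## A Proofs

### A.1 Proofs for Section 5.1

*Proof of Lemma 10.* Order $\Sigma$, and order finite words as in a dictionary, with each word preceding its extensions. Fix $x$ and $n$.

**The search.** For $|u|\le n$, the *table* $\mathrm{tab}(u)$ lists the truth values of $uv\in F(x)$, for $v\in\Sigma^{n-|u|}$ in order. Words of one length have at most $\lambda$ tables, which we compare lexicographically. If $|u|<n$, let $E(u)$ be the set of tables of the earlier words of length $|u|$. If $|u|=n$, let $E(u)=\{0,1\}$. The *answer* at $u$ is

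$$\mathrm{ans}(u)=\#\{e\in E(u)\mid e<\mathrm{tab}(u)\}+\#\{e\in E(u)\mid e\le\mathrm{tab}(u)\}\ \le\ 2\lambda.$$

For fixed $E(u)$, the answer is monotone in $\mathrm{tab}(u)$. It is odd iff $\mathrm{tab}(u)\in E(u)$, and in that case it determines $\mathrm{tab}(u)$.

The empty word is *visited*, and $ua$ is visited whenever $u$ is visited and has an even answer. Words of one length with even answers have distinct tables. So at most $K=\lambda|\Sigma|$ words of each length are visited. List the visited words in dictionary order as $u_0,u_1,\dots$. If $\mathrm{ans}(u_i)$ is even, the next word is the first child of $u_i$. If it is odd, the next word is the first one that follows all extensions of $u_i$, and the list ends if there is none.

**Comparing two searches.** Suppose that the searches for $x$ and $y$ give the same answers at all steps before $i$. Then they visit the same words $u_0,\dots,u_i$. We claim that $F(x)$ and $F(y)$ agree on all words of length $n$ that precede $u_i$. In particular, $E(u_i)$ is the same in both searches.

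This follows by induction on $i$. After an even answer, the search passes no word of length $n$. After an odd answer at $u_i$, it passes exactly the extensions of $u_i$, and the common answer shows that the two tables at $u_i$ agree.

By the same argument, if all answers agree, then $F(x)\cap\Sigma^n=F(y)\cap\Sigma^n$. So if $F(x)\cap\Sigma^n\subsetneq F(y)\cap\Sigma^n$, there is a first step with different answers. By monotonicity, the answer for $y$ at that step is larger.

**Scheduling the steps.** Put $d_i=|u_i|$ and $m=2K+3$. For a step $i$, let $j_0=0$ and define, for $r=1,\dots,m$:

- $t_r$ as the maximum (for odd $r$) or minimum (for even $r$) of $d_j$ over $j_{r-1}\le j\le i$;
- $j_r$ as the first index in that range with $d_{j_r}=t_r$.

Let $b<K$ be the number of steps $j<i$ with $d_j=d_i$. The *stamp* of step $i$ is $(t_1,\dots,t_m,b)$. It depends only on $u_0,\dots,u_i$.

We first show that $t_m=d_i$. If $j_r=j_{r-1}$ for some $r\ge2$, then $d_{j_r}$ is both the maximum and the minimum on $[j_r,i]$, and the claim follows. Otherwise, the $K+1$ intervals $[j_2,j_3],\dots,[j_{m-1},j_m]$ are disjoint. Each begins at a depth at most $d_i$ and ends at a depth at least $d_i$. Since $d_{j+1}\le d_j+1$, each contains a step of depth $d_i$. This contradicts the bound $K$.

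Order the stamps as the loops of a review do, breaking ties by increasing $b$. Stamps then increase strictly with $i$. Indeed, suppose that steps $i<i'$ agree on $t_1,\dots,t_{r-1}$. Then they agree on $j_1,\dots,j_{r-1}$. So the value $t_r$ for $i'$ is an extremum over a larger range, and it is at least as far along its loop. If all $t_r$ agree, then $d_i=d_{i'}$, and $b$ is larger for $i'$.

**The review.** For $0\le b<K$ and $1\le a\le2\lambda$, in lexicographic order of $(b,a)$, take the test

> some visited word has stamp $(t_1,\dots,t_m,b)$ and answer at least $a$.

These tests are regular. Tables of words of equal length can be compared in MSO, all counts are bounded by constants, and steps can be quantified over as finite words.

The whole construction depends only on $F(x)\cap\Sigma^n$, which gives (1). For (2), let $i$ be the first step with different answers. Steps $0,\dots,i$ have the same stamps in both searches, and all later steps have later stamps. So $R(x,n)$ and $R(y,n)$ first differ at the stamp of step $i$, and there the difference favours $y$. ∎

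### A.2 Proofs for Section 5.2

Fix a BMA $B$ for $\prec$. The *profile* of a pair of finite words of equal length records, for all states $q,q'$, whether $B$ has a run from $q$ to $q'$ on the pair, and whether it has one through a recurrence state. Profiles form a finite monoid under concatenation. Acceptance of an infinite concatenation of nonempty blocks depends only on their profiles [4].

The next proof combines blockwise shuffling, as in [10], with the decisive-coalition argument for Arrow's theorem [12].

*Proof of Lemma 12.* Choose $N$ so that every colouring of the pairs from $\{1,\dots,N\}$ by quadruples of profiles has a monochromatic set of size four.

Given $x_1,\dots,x_N$, Ramsey's theorem yields positions $p_0<p_1<\cdots$ such that, for all $i,j$, the profile $e_{ij}$ of $(x_i,x_j)$ on $[p_n,p_{n'})$ is independent of $n<n'$. Let block $0$ be $[0,p_1)$, and let block $n\ge1$ be $[p_n,p_{n+1})$. The profile $a_{ij}$ of $(x_i,x_j)$ on block $0$ satisfies $a_{ij}e_{ij}=a_{ij}$.

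Colour each pair $i<j$ by $(a_{ij},e_{ij},a_{ji},e_{ji})$. We obtain four traces $y_1,\dots,y_4$, listed in their original order, with a common colour $(a,e,a',e')$. Their ranks increase or decrease throughout. Replacing $\prec$ by its converse if necessary, assume $y_1\prec\cdots\prec y_4$.

For $\mu:\mathbb N\to\{1,\dots,4\}$, let $y_\mu$ copy $y_{\mu(n)}$ on block $n$. If $\mu$ and $\nu$ differ at every $n$, then the comparison of $y_\mu$ with $y_\nu$ depends only on the set $A=\{n\mid\mu(n)<\nu(n)\}$. Call $A$ *winning* if $y_\mu\prec y_\nu$, and *safe* if $y_\mu\preceq y_\nu$. Thus a set is safe iff its complement is not winning. The set $\mathbb N$ is winning, and $\emptyset$ is not.

Suppose that $A\cap A'\subseteq C\subseteq A\cup A'$. At each $n$, we can choose $\mu(n),\nu(n),\rho(n)$ as a permutation of $1,2,3$ so that $\mu<\nu$ exactly on $A$, $\nu<\rho$ exactly on $A'$, and $\mu<\rho$ exactly on $C$. Transitivity therefore gives the following rule: *if $A$ and $A'$ are safe, then $C$ is safe, and if in addition one of them is winning, then $C$ is winning.*

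Consider $A_0=\{0,2,4,\dots\}$ and $A_1=\{0,1,3,5,\dots\}$. Their profile sequences are $a,e',e,e',\dots$ and $a,e,e',e,\dots$. As $ae=a$, these have the same acceptance. The same holds with the two traces exchanged, as $a'e'=a'$. Hence $A_0$ is safe iff $A_1$ is.

If neither were safe, their complements would be disjoint winning sets, and the rule would make $\emptyset$ winning. So both are safe, and so is $A_0\cap A_1=\{0\}$. Applying the rule to $\{0\}$ and $\mathbb N$ shows that $\{0\}$ is winning.

Let $z$ copy $y_3$ on block $0$ and $y_1$ afterwards. Then $z$ is a finite variant of $y_1$. We have $y_2\prec z$ because $\{0\}$ is winning, and $z\prec y_4$ because $\mathbb N$ is. ∎

### A.3 Proofs for Section 5.3

*Proof of Lemma 16.* Replacing $\gamma$ by a finite variant, assume that it is purely periodic, with period $P$. As $T_\gamma$ is countable, only countably many down-sets are empty or have a maximal element. Every other down-set $D$ is the downward closure of a sequence $c_0\prec c_1\prec\cdots$ in $T_\gamma$. By compactness, we may choose the sequence so that it converges letterwise to a trace $\alpha$. It suffices to prove two claims.

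**The limit $\alpha$ is UP.** Passing to a subsequence, choose multiples $p_0<p_1<\cdots$ of $P$ such that $c_n$ agrees with $\alpha$ before $p_n$, and with $\gamma$ from $p_{n+1}$ on. This property survives passing to further subsequences. By Ramsey's theorem, we may assume that the profiles of

$$(\alpha,\alpha),\qquad(c_n,\alpha),\qquad(\gamma,\alpha)\qquad\text{on }[p_n,p_{n'})$$

are constants $e,f,g$, independent of $n<n'$. Then $ee=e$ and $fg=f$. Put

$$v_n=\alpha[p_n,p_{n+1}),\quad u=\alpha[0,p_1),\quad w=c_2[p_2,\infty),\quad V=v_2\,\{v_n\mid n\in\mathbb N\}^*.$$

For $v\in V$ and $i\ge0$, the pair $(uv^iw,uv^{i+1}w)$ factors as

$$(uv^i,uv^i)\cdot(w[0,|v|),v)\cdot(\gamma,w).$$

The first factor has the profile of $(u,u)$, and the second has profile $fg\cdots g=f$. The accepted pair $(c_1,c_2)$ consists of $(u,u)$, a factor of profile $f$, and $(\gamma,w)$. Hence $uv^iw\prec uv^{i+1}w$ for all $i$.

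By Lemma 15, $V\subseteq r^+$ for some $r$. Since $V$ contains $\alpha[p_2,p_n)$ for all $n>2$, we get $\alpha[p_2,\infty)=r^\omega$.

**Each $\alpha$ arises from finitely many $D$.** Let $Q$ be the state set of $B$. Let $S_i(D)\subseteq Q$ contain the states from which $B$ accepts $(\gamma[i,\infty),c_n[i,\infty))$ for infinitely many $n$. Consider $x\in T_\gamma$ that agrees with $\gamma$ from position $i$ on. Then $x\in D$ iff $x\prec c_n$ for infinitely many $n$. This holds iff $B$ can reach a state of $S_i(D)$ on $(x[0,i),\alpha[0,i))$.

Given finitely many distinct down-sets with limit $\alpha$, choose $i$ so large that any two of them differ on such an $x$. Their sets $S_i(D)$ are then distinct. So there are at most $2^{|Q|}$ of them. ∎

### A.4 Proofs for Section 5.4

*Proof of Lemma 19.* Let $P$ be a common period of the $\gamma_j$. Let $A$ be a Büchi automaton that accepts $(x,z,n)$ iff $x$ is upper, $z=c(x)$ and $n=h(x)$. We let its states record the current position modulo $P$. Let $B'$ be a BMA for $\prec'$. Writing $|\cdot|$ for the number of states, put

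$$k=\max(2|A|,\ P|B'|).$$

The upper traces that are not shielded form a regular set. By Proposition 1(1), it suffices to show that every upper UP trace $x$ is shielded. Write $c=c(x)$, $s=s(x)$ and $t=t(x)$, and let $C$ be the layer of $x$. From position $s$ on, $c$ agrees with some $\gamma_j$. So inserting or deleting a whole number of its periods there leaves $c$ unchanged.

**Cycles.** Form a graph on the states of $A$. It has an edge from $q$ to $q'$ labelled $a$ if $A$ has such a transition on the unmarked letter $(a,b)$, where $b$ is the letter of $\gamma_j$ at the residue recorded in $q$. Fix an accepting run on $(x,c,t)$, and let $q_i$ be its state before position $i$. Then $q_s,\dots,q_t$ is a path in this graph, labelled $x[s,t)$.

Fix $i$ with $s\le i\le t$, and put $u=x[0,i)$ and $w=x[i,\infty)$. Let $V$ be the set of labels of nonempty closed walks at $q_i$, and suppose $V\ne\emptyset$. For $v\in V$, the length $|v|$ is a multiple of $P$. Inserting the walk $n$ times shows that $A$ accepts $(uv^nw,\,c,\,t+n|v|)$.

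The traces $uv^nw$ are thus upper members of $C$ on which $h$ tends to infinity. Since $h$ is weakly increasing on the upper traces of $C$, every member of $C$ lies strictly below one of them. In particular, $uv^*w$ has no maximal element. By Lemma 15, $V\subseteq r^+$ for a primitive word $r$. Considering a shortest closed walk gives $|r|\le|A|$.

**Leaving the layer.** By Proposition 2(2), $ur^*w$ is an LTL set, so it has a $\prec$-maximal element $ur^lw$. This trace is at least as good as all the $uv^nw$. It therefore lies above every member of $C$, that is, $c\prec'ur^lw$.

Choose $l$ least with $c\prec'ur^lw$. Suppose that $l\ge P|B'|$. An accepting run of $B'$ on $(c,ur^lw)$ then repeats a state at two of the positions $i+nP|r|$, with $0\le n\le|B'|$. Deleting the part between them leaves $c$ unchanged and decreases $l$, a contradiction. Thus $l\le k$. As $x$ and $c$ lie in the same layer, $x\prec'ur^lw$.

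**The factorisation.** Decompose the path $q_s,\dots,q_t$ as follows. From the current state, go to its last occurrence on the path, then take one edge unless the path has ended, and repeat. This gives at most $|A|$ closed walks and at most $|A|$ single edges.

A single edge contributes a factor of length one and exponent one. A nonempty closed walk contributes a factor $r^n$ with $|r|\le k$. We have shown that raising its exponent by some $l\le k$ gives a $\prec'$-better trace. This is the factorisation required by Definition 6. ∎

### A.5 Proofs for Section 5.5

*Proof of Proposition 22.* We begin with two observations.

First, the result of a program with reviews of depth at most $m$ is a composition of $\mathsf{Forever}$ rankings of depth $m$. For $\mathsf{Sooner}(h,R)$, use the test $h(x)=n$, followed by its conjunctions with the tests of $R$. For $\mathsf{Later}$, compose three reviews of depth zero, with the tests "shielded", "shielded and $s(x)\le n$", and "shielded and $t(x)>n$". Pad with unused loops. Each output bit of the composition has an *address* $(i,n,t_1,\dots,t_m,j)$, giving its review, horizon, loop values and test. The addresses are well-ordered by priority.

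Second, let $f(x,a)$ be a regular partial function from traces and positions to positions, recognised with $q$ states, and fix $x$. For any cut between two positions, the arguments on one side have at most $q$ distinct values on the other side. Otherwise, two accepting runs could be spliced at the cut, contradicting functionality.

Now suppose that $f$ strictly decreases along $a_1<\cdots<a_l$. The arguments with $f(x,a_i)>a_i$ are separated from their values by a common cut, and so are those with $f(x,a_i)<a_i$. Hence $l\le2q+1$. Colour each $a$ by the length of the longest such sequence ending at $a$. This uses at most $2q+1$ colours, and $f$ is weakly increasing on each colour class.

**The ranking.** Let $d=m+2$. Encode trees of height $d$, with a bit at each leaf, by listing their nodes in preorder in a fixed block code over $\Sigma$. Each block gives the level of a node and, for a leaf, its bit. Append an end marker and $\emptyset^\omega$, and let $h$ be the position of the first end marker. The review has depth $d$ and one test: $t_1,\dots,t_d$ are the positions of the nodes at levels $1,\dots,d$ of a branch whose leaf carries $1$.

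For a fixed tree shape, $\mathsf{Sooner}(h,R)$ orders the encodings as binary numbers. If the branches to two leaves first differ at level $r$, the left leaf is the more significant digit iff $r$ is odd. Suppose that this ranking is a composition as in the first observation.

**Assigning addresses to leaves.** Fix the complete $b$-ary shape, and identify its encodings with numbers. Start with the set of all these numbers. Repeatedly take the first address that splits the current set, and keep a part containing at least half of it. The current set is always an interval, and the process ends with a single trace $x$.

For a leaf $a$, an *$a$-block* is the set of all numbers with given digits at the leaves more significant than $a$. If $a$ has weight $2^l$, its blocks have size $2^{l+1}$. Let $g(a)$ be the first address such that the numbers agreeing with $x$ up to and including that address contain no $a$-block. The components of $g(a)$ are MSO-definable from $x$ and $a$, by formulae independent of $b$.

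Just before $g(a)$, the interval has size at least $2^{l+1}$, so just after it the size is at least $2^l$. It then still contains a block for every leaf of weight at most $2^{l-2}$. Hence, among leaves whose values of $l$ have the same parity, more significant leaves have strictly earlier addresses.

**The contradiction.** Colour each leaf $a$ by the parity of $l$, by the components $i$ and $j$ of $g(a)$, and by the colours that the second observation gives for the $m+1$ time components of $g(a)$. The number of colours is bounded independently of $b$. Choose $b$ larger than this bound. By the pigeonhole principle and induction on the height, there is a complete binary subtree of height $d$ whose leaves have one colour. On these leaves, every time component of $g$ weakly increases with position.

Let $a$ be the leftmost of them, and let $a_r$ be one whose branch first differs from that of $a$ at level $r$. Their positions satisfy $a<a_d<\cdots<a_1$. Let $\rho_r$ be the index of the first time component in which $g(a)$ and $g(a_r)$ differ. By monotonicity, $\rho_1\le\cdots\le\rho_d$.

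Whether $g(a)$ precedes $g(a_r)$ is determined by the direction in which component $\rho_r$ runs. It also alternates with $r$, because significance does. Thus $\rho_1<\cdots<\rho_d$. This gives $d\le m+1$, a contradiction. ∎
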